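# The cost of information acquisition by natural selection with recombination

Claude

*Autonomous unpublished manuscript*

McGee, Kosterlitz, Kaznatcheev, Kerr and Bergstrom (2022) proved that an asexual population pays at least one bit of regret for each bit of information it gains, in any environment. They left the effect of recombination open. Here we determine the cost of information in an infinite, randomly mating population, allowing any number of loci, any linkage, any epistasis and any sequence of environments. With $g$ rounds of recombination, the least regret at which $I$ bits can be acquired is $I/2^g+g(g+1)/2$, up to an error that is exponentially small for large $I$. The asexual theorem is the case $g=0$. The formula holds to within $O(g\log g)$ all the way to $g=\log_2 I$. The cost then levels off at order $\log^2 I$, and it stays there until $g$ is itself of that order. As a consequence, the most information that can be gained in $T$ generations of bounded load is $2^{\Theta(\sqrt T)}$, however large the genome. The proofs follow a Rényi divergence of changing order, maximized over all ways of dividing the genome into parts.

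---

Haldane (1957) argued that the fitness lost during gene substitution limits the pace of adaptation, and Kimura (1961) read this loss as a price per bit of genetic information. McGee et al. (2022) freed Kimura's relation from the assumption of a constant environment. Their most general result, Theorem 4, says that information gain never exceeds empirical regret. Balsubramani (2026) gives exact identities between regret and information for multiplicative updates. Both works concern the reweighting of types that are copied intact.

Recombination lets one selective death act on many loci at once. It has long been known that truncation selection, gene interaction and linkage can evade Haldane's cost (Maynard Smith 1968, Sved 1968, Grant and Flake 1974). How far they can do so has been disputed. Worden (1995, 2022) argued, without claiming a rigorous proof, that phenotypic information grows by at most a few bits per generation even with sex. MacKay (2003) found a rate proportional to the square root of genome length in an additive model. Hledík, Barton and Tkačik (2022) proved a general bound that allows recombination, but it is proportional to population size and so places no limit on an infinite population.

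We prove limits in which neither genome length nor population size appears. We first define regret for a recombining population. We then find the cost of information when rounds of recombination are few, and show that it levels off when they are many. Finally, we deduce a speed limit.

## A learning theoretic model with recombination

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. A haploid genotype $i$ specifies one of finitely many alleles at each of $n$ loci. For a distribution $p$ of genotypes and a set $A$ of loci, $p_A$ is the marginal on $A$. The initial distribution $\mu$ is in linkage equilibrium: it is a product over loci, with full support. Taking $n=1$ allows any distribution on any finite set of types.

A *generation* of selection replaces the current distribution $p^t$ by

$$
i\mapsto\frac{p^t_iW^t_i}{\sum_k p^t_kW^t_k}. \tag{1}
$$

The fitnesses $W_i^t>0$ are arbitrary and may depend on $p^t$. The multiplicative weights update analyzed by McGee et al., with game matrix $G$ and environment $x^t$, is the case $\log W^t_i=(Gx^t)_i$.

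In a *round of recombination*, each offspring takes a random set $S$ of loci from one parent and the remaining loci from an independent parent. This replaces a distribution $q$ by

$$
\mathcal Rq=\sum_S\rho(S)\,q_S\otimes q_{S^c}. \tag{2}
$$

The crossover law $\rho$ is arbitrary and may differ between rounds.

A *history* is any finite sequence of generations and rounds. Its $g$ rounds divide the generations into *epochs* $0,\dots,g$, some of which may be empty. Epoch $j$ starts at a distribution $p_j$ and ends at $q_j$, with $p_0=\mu$. The *information gain* is the Kullback–Leibler divergence $D(q_g\|\mu)$. The *regret* is

$$
R=\sum_{j=0}^g r_j,\qquad r_j=\max_i\sum_{t\in\text{epoch }j}\Big(\log W_i^t-\sum_kp_k^t\log W_k^t\Big). \tag{3}
$$

Thus $r_j$ is the empirical regret of McGee et al. over epoch $j$. The total $R$ is at most their mismatch load, and in a constant environment it equals the substitution load. Every lower bound on $R$ below therefore also bounds these loads.

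The comparison genotype in Equation 3 must be allowed to change between epochs. For example, take two biallelic loci with $\mu$ uniform. Select once with $\log W_i=\mathbf 1[i_1=i_2]$, recombine with $S=\{1\}$, and select once with the opposite sign. Information is gained, although the regret against every fixed genotype is zero.

**Definition.** The *cost of information* $C(I,g)$ is the infimum of $R$ over all genomes, initial distributions and histories with $g$ rounds whose information gain is at least $I$.

The cost is nonincreasing in $g$, because rounds with $S=\emptyset$ can be appended to a history. Theorem 4 of McGee et al. says that $C(I,0)\ge I$.

## Each round of recombination halves the price of a bit

**Theorem 1.** (Appendices B and D) *Let $I>0$ and $g\ge0$, and put $m=I/2^g$.*

*(a) In all cases,*

$$m\le C(I,g)\le m+\frac{g(g+3)}2 .$$

*(b) If $g\ge1$ and $m\ge40g^2$, then*

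$$
\Big|\,C(I,g)-\frac I{2^g}-\frac{g(g+1)}2\,\Big|\le2^{-m/(4g)}. \tag{4}
$$

*(c) If $1\le g\le\log I$, then*

$$
\Big|\,C(I,g)-\frac I{2^g}-\frac{g^2}2\,\Big|\le12\,g\log(2g). \tag{5}
$$

*The upper bounds hold even if the environment is required to be constant.*

For instance, with ten rounds and $I\ge 4.1\times10^6$, the cost is $I/1024+55$ to within $2^{-100}$.

The first term is easy to explain. An individual has $2^g$ ancestors in the first epoch, and selection improves all of them at once. The second term is the price of random mating. If $K$ complementary pieces of genome sit in different individuals, a typical piece has frequency at most about $1/K$. The right pairs then meet rarely, and enriching their offspring costs about $\log K$. Summing over $K=2^g,\dots,2$ gives the quadratic term. The substance of the theorem is that no choice of epistasis, linkage or environmental change avoids this price.

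The upper bounds assemble a genotype along a binary tree. That idea is familiar from gene pyramiding (Servin et al. 2004), hierarchical building blocks (Watson et al. 1998) and evolvability with recombination (Kanade 2011). A recent preprint, arXiv:2612.06866, bounds a different resource, the number of offspring needed to assemble a target genotype. Square-logarithmic generation counts appear there too.

## The cost levels off when recombination is frequent

At $g\approx\log I$ the cost has fallen to about $\frac12\log^2I$. Beyond this point we need a bound that does not count ancestors. Define the *range* of a generation as $\max_i\log W_i^t-\min_i\log W_i^t$, and let

$$
B(x)=(1+2x\ln2)^{3/2}\exp\sqrt{1+2x\ln2}.
$$

**Theorem 2.** (Appendix C.2) *If the ranges of a history sum to $\Omega$, its information gain is at most $11\,B(\Omega)$, whatever the number of rounds.*

The range can be far larger than the regret, since eliminating a rare genotype costs almost nothing. A comparison with a gentler history overcomes this.

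**Theorem 3.** (Appendix C.3) *A history with regret $R$ and $g$ rounds has information gain at most*

$$
23\,B\big(R+(g+1)\log5\big). \tag{6}
$$

**Corollary 1.** (Appendix D.3) *As $I\to\infty$, uniformly in $g$,*

$$
C(I,g)\ge\frac{\ln2}2\log^2I-g\log5-O(\log I\,\log\log I).
$$

*For $g\ge\log I$ we also have $C(I,g)\le\frac12\log^2I+O(\log I)$. In particular,*

$$
C(I,g)=\Theta\Big(\frac I{2^g}+\log^2I\Big)\quad\text{uniformly for }0\le g\le\tfrac18\log^2I. \tag{7}
$$

## A speed limit for sexual populations

The *load* of a generation is $\max_i\log W_i^t-\sum_kp^t_k\log W_k^t$, which is at most its range. Fix $\lambda>0$. Let $I^*(T)$ be the supremum of the information gain over all genomes, initial distributions and histories with $T$ generations, each of load at most $\lambda$ and each followed by at most one round.

**Corollary 2.** (Appendix D.3) *As $T\to\infty$,*

$$
\sqrt{2\lambda T}-O(1)\le\log I^*(T)\le\sqrt{\frac{2(\lambda+\log5)T}{\ln2}}+O(\log T). \tag{8}
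$$

*If each range is required to be at most $\lambda$, the same bounds hold with $\log5$ deleted.*

Without recombination the gain is at most $\lambda T$. With it, the gain can exceed every polynomial in $T$, but it cannot grow exponentially.

## Discussion

The asexual rule of one bit of regret per bit of information is the first point on a curve. Each round of recombination halves the marginal price of a bit but adds to a fixed charge for bringing genes together, and this charge eventually dominates. The curve is the same, to the accuracy of Theorem 1, in constant and in arbitrary environments.

These are extremal results for deterministic populations that draw on standing variation. The histories that approach them use carefully matched linkage and epistasis, and we do not suggest that natural populations resemble them. Drift, mutation and mate choice lie outside the model.

Two questions remain within the model. For $\log I\le g=o(\log^2I)$, our bounds on the leading constant differ by a factor of $\ln2$. For $g$ much larger than $\log^2I$ we have not determined the cost. Some restriction on $g$ in Equation 7 is necessary, because $C(I,g)\le2$ once $g$ is large enough (Appendix D.3).

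---

# Appendices

Appendix A introduces a potential function. Appendices B and C use it to bound the cost from below, and Appendix D constructs inexpensive histories. Inequalities between distributions are pointwise.

## Appendix A: A Potential Function for Recombining Populations

### A.1 Regret bounds the enrichment of genotypes

**Lemma A1.** *Let $d_j=\sum_{k\le j}2^{j-k}r_k$. Then $q_j\le2^{r_j}p_j$ and $q_j\le2^{d_j}\mu$. In particular, $r_j\ge0$ and $D(q_j\|\mu)\le d_j\le2^jR$.*

*Proof.* By Equation 1,

$$\log\frac{q_j(i)}{p_j(i)}=\sum_{t\in\text{epoch }j}\Big(\log W_i^t-\log\sum_kp_k^tW_k^t\Big),$$

and this is at most $r_j$ by Jensen's inequality. If $q\le2^d\mu$, then $q_S\le2^d\mu_S$ for every $S$. Since $\mu$ is a product, $\mathcal Rq\le2^{2d}\mu$. Induction on $j$ gives the second inequality. ∎

### A.2 Rényi information summed over parts of the genome

Following recombination through partitions of the loci is standard (Baake and Baake 2016), as is the use of relative entropy for Equation 2 (Caputo and Sinclair 2018). We maximize a Rényi divergence over such partitions.

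For a distribution $p$, write $f_A=p_A/\mu_A$, regarded as a function of the genotype. For $a\ge2$, put $b=a-1$ and define

$$
N_a(p_A)=a\log\|f_A\|_{a/b}=b\log\mathbb E_\mu f_A^{1+1/b}=b\log\mathbb E_pf_A^{1/b}. \tag{A1}
$$

All norms are taken with respect to $\mu$. This is the Rényi divergence of order $a/b$. The empty set has $f_\emptyset=1$ and $N_a=0$.

Let $\Phi_K(p;a)$ be the maximum of $\sum_AN_a(p_A)$ over families of at most $K$ disjoint sets of loci. Let $\Phi(p;a)$ be the maximum with no limit on their number. Then $\Phi(\mu;a)=0$, and Jensen's inequality gives

$$
D(p\|\mu)\le\Phi_1(p;a)\le\Phi_K(p;a)\le\Phi(p;a). \tag{A2}
$$

**Lemma A2.** *(i) $\Phi_K(\mathcal Rq;a)\le\Phi_{2K}(q;a)$, and so $\Phi(\mathcal Rq;a)\le\Phi(q;a)$.*

*(ii) If $q\le2^rp$, then $\Phi_K(q;a)\le\Phi_K(p;a)+aKr$.*

*Proof.* (i) Let $f$ denote the densities of $q$. The density of $(\mathcal Rq)_A$ is $\sum_S\rho(S)f_{A\cap S}f_{A\setminus S}$. By the triangle inequality and independence under $\mu$, its norm is at most $\max_S\|f_{A\cap S}\|\,\|f_{A\setminus S}\|$. Split each $A$ in the family by its own maximizing $S$. This gives at most $2K$ disjoint sets.

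(ii) Each norm in Equation A1 grows by a factor of at most $2^r$. ∎

For $1\le j\le g$, set

$$K_j=2^{g-j+1},\qquad H_j=\sum_{k=j}^g2^{g-k}r_k.$$

Start from Equation A2 at $q_g$ and apply parts (ii) and (i) alternately. This gives, for every $a\ge2$,

$$
D(q_g\|\mu)\le\Phi_{K_j}(q_{j-1};a)+aH_j. \tag{A3}
$$

## Appendix B: The Cost with Few Rounds of Recombination

This appendix proves the lower bounds in Theorem 1. Fix a history whose gain is at least $I=2^gm$, and write

$$
M=\sum_{k=0}^g2^{-k}r_k,\qquad X=R-M=\sum_{k=1}^g(1-2^{-k})r_k=\sum_{j=1}^g\frac{H_j}{K_j}. \tag{B1}
$$

Lemma A1 gives $M\ge m$, so $R\ge m+X$. This proves the lower bound in part (a).

### B.1 An individual rarely carries two highly informative parts

**Lemma B1.** *If $q\le2^d\mu$, $K\ge1$ and $b\ge1$, then*

$$
\Phi_K(q;b+1)\le Kd-bK\log K+bK\log\big(1+K^22^{-d/(3b)}\big).
$$

*Proof.* Pad a maximizing family with empty sets so that it has $K$ members. Each density satisfies $f_A\le2^d$. Call $A$ *large* at a genotype if $f_A>2^{2d/3}$ there. Under $\mu$ these events are independent, and each has probability at most $2^{-2d/3}$ by Markov's inequality. Two given members are therefore both large with $q$-probability at most $2^{-d/3}$.

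The number of large members is at most one plus the number of pairs of large members. Hence

$$
\mathbb E_q\sum_Af_A^{1/b}\le2^{d/b}\Big(1+\binom K22^{-d/3}+K2^{-d/(3b)}\Big)\le2^{d/b}\big(1+K^22^{-d/(3b)}\big).
$$

Concavity of the logarithm gives $\sum_AN_{b+1}(q_A)\le bK\log\big(K^{-1}\mathbb E_q\sum_Af_A^{1/b}\big)$, and the claim follows. ∎

**Proof of the lower bound in Theorem 1(b).** Fix $1\le j\le g$. Apply Equation A3 and Lemma B1 with $K=K_j$, $d=d_{j-1}$ and $b=2^{j-1}g$. These satisfy

$$Kd+H_j=2^gM,\qquad bK=2^gg,\qquad d/b\ge r_0/g.$$

After division by $2^gg$ we obtain

$$
\frac{m-M}g\le\frac{H_j}{K_j}-\log K_j+\delta_j,\qquad\delta_j=\log\big(1+K_j^22^{-r_0/(3g)}\big).
$$

Summing over $j$ and using Equation B1 gives

$$
R\ge m+\frac{g(g+1)}2-\sum_j\delta_j.
$$

If $X\ge g^2$, then $R\ge m+X$ already proves the claim. Otherwise $r_0\ge M-X\ge m-g^2$. Since $\sum_jK_j^2\le\frac43 4^g$ and $\frac43\log e<2$,

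$$
\sum_j\delta_j\le2^{\,1+7g/3-m/(3g)}\le2^{-m/(4g)}.
$$

The last step uses $m\ge40g^2\ge28g^2+12g$. ∎

### B.2 Selection can be offset by lowering the Rényi order

When $m$ is small, Lemma B1 is too weak. We use instead a bound whose error is controlled by the information already gained.

**Lemma B2.** *Suppose $q\le2^rp$, $a\ge2$ and $h\ge1$. Put $a'=a\big(1+\frac{r+1}h\big)$. Then*

$$
\Phi(q;a')\le\Phi(p;a)+6\cdot2^hD(q\|\mu).
$$

*Proof.* For disjoint sets $A$ with union $E$,

$$D(q\|\mu)\ge D(q_E\|\mu_E)=D\Big(q_E\,\Big\|\bigotimes_Aq_A\Big)+\sum_AD(q_A\|\mu_A).$$

It therefore suffices to prove, for a single set $A$, that

$$
N_{a'}(q_A)\le N_a(p_A)+2e\,2^hD(q_A\|\mu_A). \tag{B2}
$$

Let $x=q_A/\mu_A$ and $y=p_A/\mu_A$, so that $y\ge2^{-r}x$. Put

$$\epsilon=\frac1{a-1},\qquad\epsilon'=\frac1{a'-1},\qquad\theta=\frac{\epsilon'}{\epsilon},\qquad\kappa=\frac1\theta-1=\frac{(1+\epsilon)(r+1)}h.$$

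Let $Z=\mathbb E_\mu y^{1+\epsilon}\ge1$, $Z'=\mathbb E_\mu x^{1+\epsilon'}$ and $U=e\,2^hZ^\theta$. We use the nonnegative functions

$$
\varphi_\epsilon(z)=z^{1+\epsilon}-1-(1+\epsilon)(z-1),\qquad\varphi(z)=z\ln z-z+1,
$$

and bound $\varphi_{\epsilon'}(x)$ pointwise in two cases.

*Case 1: $x^{\epsilon'}\le U$.* For $z$ between $1$ and $x$ we have $\varphi_{\epsilon'}''(z)\le2\epsilon'U/z=2\epsilon'U\varphi''(z)$. Both functions vanish at $1$, as do their first derivatives. Thus $\varphi_{\epsilon'}(x)\le2\epsilon'U\varphi(x)$.

*Case 2: $x^{\epsilon'}>U$.* Since $e^\kappa\ge1/\theta$ and $\theta\kappa=1-\theta$,

$$
x^\epsilon\ge x^{\epsilon'}U^\kappa\ge x^{\epsilon'}\,\theta^{-1}\,2^{(1+\epsilon)(r+1)}Z^{1-\theta}.
$$

With $y\ge2^{-r}x$, this gives both $y^{1+\epsilon}\ge2\theta^{-1}Z^{1-\theta}x^{1+\epsilon'}$ and $y^\epsilon\ge x^{\epsilon'}>4$. The latter implies $\varphi_\epsilon(y)\ge y^{1+\epsilon}-2y\ge y^{1+\epsilon}/2$. As $x>1$, we conclude that

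$$\varphi_{\epsilon'}(x)\le x^{1+\epsilon'}\le\theta Z^{\theta-1}\varphi_\epsilon(y).$$

Adding the bounds from the two cases and taking expectations under $\mu$,

$$
Z'-1\le\theta Z^{\theta-1}(Z-1)+2\epsilon'U\,D(q_A\|\mu_A)\ln2.
$$

Concavity of $z^\theta$ gives $\theta Z^{\theta-1}(Z-1)\le Z^\theta-1$. Hence

$$Z'\le Z^\theta\big(1+2e\,\epsilon'2^hD(q_A\|\mu_A)\ln2\big).$$

Taking logarithms and dividing by $\epsilon'$ yields Equation B2. ∎

**Proof of the lower bound in Theorem 1(c).** Here $m\ge1$. Let $c=\lceil\log(12g^3)\rceil\le3\log g+4.6$ and $\nu=g-c$. If $\nu\le1$, then $g^2/2\le12g\log(2g)$ and part (a) suffices. So assume $\nu\ge2$, and assume also that $R<m+g^2/2$. Then

$$
R\le g^2m,\qquad\sum_{k\ge1}r_k\le2X\le g^2,\qquad D(q_k\|\mu)\le2^kg^2m.
$$

For $0\le k<\nu$, set $h_k=\nu-k$. Define $a_0=2$ and $a_{k+1}=a_k\big(1+(r_k+1)/h_k\big)$. Lemmas B2 and A2(i) give, for $1\le j\le\nu$,

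$$
\Phi(q_{j-1};a_j)\le6\sum_{k<j}2^{h_k}D(q_k\|\mu)\le6g^32^\nu m\le I/2.
$$

Equation A3 then forces $I/2\le a_jH_j\le a_j2^{g-j}g^2$, so $a_j\ge2^{j-1}m/g^2$. Also $a_1\le2(2+g^2m)\le4g^2m$. Dividing, we find that for $1\le l\le\nu-1$,

$$
\prod_{k=1}^l\Big(1+\frac{r_k+1}{h_k}\Big)\ge\frac{2^l}{4g^4}.
$$

Put $z_k=(1-2^{-k})(r_k+1)/h_k$. Then $1+z_k$ is at least $1-2^{-k}$ times the $k$th factor above, and $\prod_{k\ge1}(1-2^{-k})\ge\frac14$. Thus $\prod_{k=1}^l\frac{1+z_k}2\ge(2g)^{-4}$. Because $\ln\frac{1+z}2\le\frac{z-1}2$,

$$
\sum_{k=1}^l(z_k-1)\ge-8\ln(2g).
$$

Sum this over $l=1,\dots,\nu-1$. The $k$th term appears $h_k$ times, so

$$
X+g\ge\sum_{k=1}^{\nu-1}h_kz_k\ge\frac{\nu(\nu-1)}2-8g\ln(2g).
$$

Finally, $\nu(\nu-1)/2\ge g^2/2-g(c+\frac12)$. Therefore

$$R-m\ge X\ge\frac{g^2}2-g\Big(c+\frac32+8\ln(2g)\Big)\ge\frac{g^2}2-12g\log(2g).\qquad∎$$

## Appendix C: The Cost with Any Number of Rounds

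In Sections C.1 and C.2, the quantities $N_a$, $\Phi$ and the ranges are measured with natural logarithms. The function $\varphi(z)=z\ln z-z+1$ is as before.

### C.1 Optimal parts cannot be positively correlated

Selection could improve many parts of the genome at once if their favorable states tended to occur in the same individuals. In a maximizing family this does not happen, since such parts would score higher if merged.

**Lemma C1.** *Let the family $\mathcal F$ attain $\Phi(p;a)$. Put*

$$u_A=\frac{f_A^{1/b}}{\mathbb E_pf_A^{1/b}},\qquad V=\sum_{A\in\mathcal F}(1-u_A),\qquad J=\sum_{A\in\mathcal F}\mathbb E_p[u_A\ln u_A].$$

*Then for every $h\ge1$,*

$$
\mathbb E_pV_+\le\frac Jh+4he^{h+1}.
$$

*Proof.* Let $Z_A=\mathbb E_\mu f_A^{a/b}$. Then $\|u_A\|_a=Z_A^{1/a-1}=e^{-N_a(p_A)/a}$. Take any subfamily $\mathcal G\subseteq\mathcal F$, with union $E$. Hölder's inequality and independence under $\mu$ give

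$$
\mathbb E_p\prod_{A\in\mathcal G}u_A\le\|f_E\|_{a/b}\prod_{A\in\mathcal G}\|u_A\|_a=\exp\frac{N_a(p_E)-\sum_{A\in\mathcal G}N_a(p_A)}a\le1.
$$

The last inequality holds because replacing $\mathcal G$ by $E$ cannot improve $\mathcal F$.

Let $\theta=1/(4he^{h+1})<\frac12$ and $P=\prod_{A\in\mathcal F}(1-\theta+\theta u_A)$. Expanding $P$ expresses it as a convex combination of products over subfamilies, so $\mathbb E_pP\le1$. Define

$$
\psi(z)=z-1-\theta^{-1}\ln\big(1+\theta(z-1)\big)\ge0.
$$

Then $-V=\theta^{-1}\ln P+\sum_A\psi(u_A)$. Since $\mathbb E_pV=0$ and $(\ln P)_+\le P$,

$$
\mathbb E_pV_+=\mathbb E_p(-V)_+\le\theta^{-1}+\sum_A\mathbb E_p\psi(u_A).
$$

As $\sum_A\mathbb E_p\varphi(u_A)=J$, it remains to show that $\psi\le\varphi/h$. For $0<z\le e^{h+1}$ we have $\psi''(z)\le4\theta\le1/(hz)=\varphi''(z)/h$, and both functions vanish at $1$ along with their first derivatives. For $z>e^{h+1}$ we have $\psi(z)\le z\le\varphi(z)/h$. ∎

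### C.2 Information gain is bounded by the total range

We vary the exponent of a norm along a flow, so that the resulting entropy term absorbs the effect of the flow. This device is due to Gross (1975).

**Proof of Theorem 2.** Generations of range zero do nothing and can be ignored. For a generation of range $\omega>0$, put

$$v_i=\frac{\max_k\ln W_k-\ln W_i}{\omega}\in[0,1].$$

The update is the result of running the flow $\dot p_i=-p_i(v_i-\mathbb E_pv)$ for time $\omega$. Join these flows into a path $p(s)$ for $0\le s\le\Omega'=\Omega\ln2$, with a jump at each round of recombination. Set

$$
h(s)=\sqrt{1+2(\Omega'-s)},\qquad a(s)=2e^{h(0)-h(s)}.
$$

Then $h\ge1$, $a\ge2$, $\dot h=-1/h$ and $\dot a=a/h$.

Let $F(s)=\Phi(p(s);a(s))$. It starts at zero, and by Lemma A2(i) it does not increase at jumps. Within a generation, $F$ is a maximum of finitely many smooth functions. It is therefore Lipschitz, and at almost every $s$ its derivative equals that of any maximizing family.

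Differentiate Equation A1. With $a$ held fixed, the derivative of $N_a(p_A)$ along the flow is

$$a\sum_i\dot p_iu_A(i)=a\,\mathbb E_p[v(1-u_A)].$$

With $p$ held fixed, $\partial_aN_a(p_A)=-\mathbb E_p[u_A\ln u_A]$. Since $vV\le V_+$, Lemma C1 gives, almost everywhere,

$$
\dot F=a\,\mathbb E_p[vV]-\dot aJ\le a\Big(\frac Jh+4he^{h+1}\Big)-\frac ahJ=8e\,h\,e^{h(0)}.
$$

We have $\int_0^{\Omega'}h\,ds\le h(0)^3/3$. By Equation A2, the information gain in bits is at most

$$\frac{8e}{3\ln2}\,h(0)^3e^{h(0)}\le11\,B(\Omega).\qquad∎$$

### C.3 Regret can replace range

**Proof of Theorem 3.** Define a second history, with the same rounds of recombination, by

$$
\tilde p_0=\mu,\qquad\tilde q_j=\tfrac12(q_j+\tilde p_j),\qquad\tilde p_{j+1}=\mathcal R\tilde q_j.
$$

Its epoch $j$ consists of one generation with fitness $\tilde q_j/\tilde p_j$. Since $\tilde q_j\ge q_j/2$, Equation 2 gives $\tilde p_j\ge p_j/4$ for every $j$. By Lemma A1,

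$$
\frac12\le\frac{\tilde q_j}{\tilde p_j}\le\frac{1+4\cdot2^{r_j}}2.
$$

The range of this generation is thus at most $r_j+\log5$. Theorem 2 now gives

$$D(\tilde q_g\|\mu)\le11\,B\big(R+(g+1)\log5\big).$$

On the other hand,

$$
D(\tilde q_g\|\mu)\ge\tfrac12\,\mathbb E_{q_g}\log\frac{q_g}{2\mu}+\tfrac12\,\mathbb E_{\tilde p_g}\log\frac{\tilde p_g}{2\mu}\ge\tfrac12D(q_g\|\mu)-1.
$$

The gain is therefore at most $22B+2$, and $B\ge e>2$. ∎

## Appendix D: Histories That Approach the Bounds

### D.1 Assembly under random mating

Take $2^g$ biallelic loci, labeled by strings $\ell\in\{0,1\}^g$. Allele 1 has initial frequency $2^{-m}$ at each locus.

A *block of level $j$* is a set of $2^j$ loci whose labels agree in coordinates $j+1,\dots,g$. It is *complete* in a genotype if all of its loci carry allele 1. Let $E_j$ be the set of genotypes with a complete block of level $j$. These sets decrease with $j$. The set $E_g$ contains only the all-ones genotype, whose fixation gains $2^gm$ bits.

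Round $j$, denoted $\mathcal R_j$, uses the fixed set $S_j=\{\ell:\ell_j=0\}$. Call a distribution *symmetric* if it is invariant under every relabeling $\ell\mapsto\ell\oplus\ell'$, where $\oplus$ is addition modulo 2. These relabelings preserve $\mu$, each $E_j$ and each unordered pair $\{S_j,S_j^c\}$. Symmetry is therefore preserved by $\mathcal R_j$, and by any selection that depends only on membership in the sets $E_j$.

**Lemma D1.** *If $q$ is symmetric and $1\le j\le g$, then $(\mathcal R_jq)(E_j)\ge q(E_{j-1})^2\,2^{-(g-j+2)}$.*

*Proof.* Condition on both parents lying in $E_{j-1}$. In each parent, mark a complete block of level $j-1$ uniformly at random. The marks are independent, and by symmetry each is uniform over the $K=2^{g-j+1}$ blocks of that level. The offspring lies in $E_j$ if the first mark is the half of a level-$j$ block inside $S_j$ and the second mark is its other half. This has probability $(K/2)/K^2$. ∎

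### D.2 Realization in a constant environment

**Proof of the upper bounds in Theorem 1.** First consider the idealized sequence

$$\hat p_0=\mu,\qquad\hat q_j=\hat p_j(\,\cdot\mid E_j),\qquad\hat p_{j+1}=\mathcal R_{j+1}\hat q_j.$$

It ends in fixation of the all-ones genotype. By Lemma D1,

$$
\sum_{j=0}^g-\log\hat p_j(E_j)\le-\log\mu(E_0)+\frac{g(g+3)}2. \tag{D1}
$$

We approximate this sequence with a single fitness function. Let $k(i)$ be the number of sets $E_j$ that contain $i$. For $s,\eta\in(0,1)$, put $\log W_i=0$ on $E_g$ and $\log W_i=-s\eta^{k(i)}$ elsewhere. Let epoch $j$ last $\tau_j=\lceil s^{-1}\eta^{-j-1/2}\rceil$ generations.

As $\eta\to0$, the cumulative fitness $W^{\tau_j}$ tends to the indicator of $E_j$. By induction, $p_j\to\hat p_j$ and $q_j\to\hat q_j$. In particular, the gain tends to $2^gm$.

Since $2^{-s}\le W\le1$, every distribution $p$ satisfies

$$\mathbb E_p[-\ln W]\le2^s\,\mathbb E_p[1-W]\le-2^s\ln\mathbb E_pW.$$

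The mean fitnesses in epoch $j$ multiply to $\mathbb E_{p_j}W^{\tau_j}$, so

$$
r_j\le-2^s\log\mathbb E_{p_j}W^{\tau_j}\longrightarrow-2^s\log\hat p_j(E_j). \tag{D2}
$$

Take $m>I/2^g$. Let $\eta\to0$, then $s\to0$, and then $m\downarrow I/2^g$. This shows that $C(I,g)$ is at most the right side of Equation D1.

The estimate $\mu(E_0)\ge2^{-m}$ gives the upper bounds in parts (a) and (c). For part (b), the inequality $(1-x)^n\le1/(1+nx)$ gives $\mu(E_0)\ge1/(1+2^{m-g})$. Hence

$$
C(I,g)\le m+\frac{g(g+1)}2+\log(1+2^{g-m}).
$$

When $m\ge40g^2$, the last term is at most $2^{g-m+1}\le2^{-m/(4g)}$. ∎

One may also use the same crossover law in every round, namely the uniform law on $S_1,\dots,S_g$. This loses a factor $g$ in Lemma D1 and adds $g\log g$ to the bound on regret. Equations 5 and 7 therefore remain true when both the environment and the crossover law are constant.

### D.3 Proofs of the corollaries

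**Proof of Corollary 1.** For a history with gain at least $I$, put $h^2=1+2\big(R+(g+1)\log5\big)\ln2$. Theorem 3 gives $I\le23h^3e^h$. For large $I$ it follows that $h\ge\ln I-3\ln\ln I-\ln23$, and squaring gives the lower bound.

For $g\ge\log I$, apply Theorem 1(a) with $\lfloor\log I\rfloor$ rounds and use monotonicity in $g$. Equation 7 follows from these bounds, Theorem 1(a), and the inequality $\frac18\log5<\frac12\ln2$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 3 with $R\le\lambda T$ and $g\le T$, and from Theorem 2 with $\Omega\le\lambda T$.

For the lower bound, use Section D.1 with $m=1$. In epoch $j$, select with $\log W=\lambda\mathbf 1_{E_j}$ for $\lceil(g-j+4)/\lambda\rceil$ generations. Each generation has range and load at most $\lambda$.

We claim that $q_j(E_j)\ge\frac12$ for all $j$. This holds for $j=0$ because $\mu(E_0)\ge\frac12$. If it holds for $j-1$, Lemma D1 gives $p_j(E_j)\ge2^{-(g-j+4)}$. Epoch $j$ multiplies the odds of $E_j$ by at least $2^{g-j+4}$, which proves the claim.

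Since $\mu(E_g)=2^{-2^g}$, the data processing inequality gives $D(q_g\|\mu)\ge2^{g-1}-1$. The history has $g^2/(2\lambda)+O(g)$ generations. Choose $g=\sqrt{2\lambda T}-O(1)$ so that this is at most $T$, and add neutral generations as needed. ∎

**Unlimited recombination.** Finally, we verify that $C(I,g)\le2$ for large enough $g$, using truncation in the spirit of Maynard Smith (1968) and Sved (1968). Suppose $n\ge2$ independent loci each carry allele 1 at frequency $z$. Removing the all-zeros genotype multiplies $z$ by $2^r$, where $r=-\log(1-(1-z)^n)$. As in Equation D2, this step can be approximated with regret approaching $r$. Rounds with $S=\{1\},\dots,\{n\}$ then restore independence.

Start at $z=\frac14$ and repeat until $z\ge\frac12$. Each step has $r\ge-\log(1-2^{-n})$, so finitely many steps suffice. The values of $r$ sum to at most $\log4=2$, while the gain is at least a positive constant times $n$. Taking $n$ large proves the claim.
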